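# Robust General-Utility Reinforcement Learning without Finding the Worst-Case Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust general-utility reinforcement learning (RL) seeks a policy whose occupancy measure has the smallest worst-case cost over a family of utilities. When the utility is nonconcave in the uncertain parameter, the existing analysis assumes the Minty condition and obtains a stationary point. We ask whether the robust policy itself can be computed. We first show that stationarity is not enough: the prox-extragradient method can converge, from an open set of initializations, to policies that are far from robust. We then propose the **swap test**, which evaluates two candidate policies against each other's adversary. For utilities that are strongly convex in the occupancy measure, under an invertible parameterization, it yields the globally robust policy to accuracy $\epsilon$ with $O(d\log^2(d/\epsilon))$ first-order queries, where $d$ is the number of parameters. This is nearly optimal among deterministic algorithms. Under the same assumptions, finding the worst-case utility of this policy, or estimating its robust value, takes exponentially many queries. We also determine how much violation of the Minty condition can be tolerated. On normalized instances, polynomially many queries suffice if and only if the violation is $O(\log d/d)$.

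## 1 Introduction

Reinforcement learning with general utility minimizes a functional of the occupancy measure $\lambda_\theta$ of a policy $\pi_\theta$, and covers tasks such as exploration and imitation (Hazan et al. 2019; Zhang et al. 2020). Since the functional may be misspecified, Liu et al. (2026) introduced the robust problem $\min_{\theta}\max_{\xi} f_\xi(\lambda_\theta)$, in which $\xi$ indexes the plausible utilities. They observed that drift in the features makes $f_\xi$ nonconcave in $\xi$ while it stays convex in $\lambda$. For this regime they proved that a prox-extragradient method reaches a first-order stationary point under the Minty condition.

However, a stationary point protects a policy only against first-order changes of one utility, whereas the purpose of the framework is protection against all of them. Known results suggest that no more can be expected. Under the Minty condition stationary points are computable in polynomial time, but global optimization takes exponentially many queries even with a single player (Anagnostides et al. 2025). In particular, the inner maximization is intractable, so the robust objective cannot be evaluated. This leaves open a question that the asymmetry of the framework makes natural, since only the policy is ever deployed: *can one compute the robust policy without finding its worst-case utility?*

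### 1.1 Main Contribution

We show that the answer is yes when the utility is strongly convex in $\lambda$, and no when it is merely convex.

We begin by showing that a new algorithm is needed. Even with strong convexity and the Minty condition, the method of Liu et al. (2026) can be attracted to policies whose robust cost is three times the optimum (Theorem 1).

Next, we introduce the **swap test** (Algorithm 1). A single spurious solution may show no first-order defect. Two candidates with different policies, however, cannot both be saddle points, because saddle points are interchangeable and best responses are unique. The test turns this contradiction into a cutting plane (Lemma 2). A cutting-plane method that always examines two points then finds *the globally robust policy with a nearly linear number of queries* (Theorem 2). To our knowledge, the only earlier way to obtain this policy under these assumptions was to solve the inner maximization, at exponential cost.

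We then let the Minty inequality fail by an additive amount $\tau$. A second algorithm trades queries for tolerance (Theorem 3) and can be run on sampled trajectories (Corollary 1).

Finally, we prove lower bounds (Theorem 4). They show that the dimension dependence is nearly optimal for deterministic algorithms, that neither hypothesis can be dropped, and that the robust value stays intractable. On normalized instances, they show that *the query complexity is $e^{\Theta(d\tau)}$ up to a polynomial factor* (Corollary 2).

Appendix A discusses related work and credits the tools we use. Appendix B contains all proofs.

## 2 Preliminary

**Notations.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$. For a vector $v$ in the joint parameter space, $v_\theta$ is its policy block.

**Robust General-Utility RL.** Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma$ and initial distribution $\rho$. A policy $\pi_\theta$, with $\theta\in\Theta\subset\mathbb R^{d_\Theta}$, has occupancy measure $\lambda_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a)$. The utilities $f_\xi$, with $\xi\in\Xi\subset\mathbb R^{d_\Xi}$, are costs. We write

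$$F(\theta,\xi)=f_\xi(\lambda_\theta),\qquad \Gamma(\theta)=\max_{\xi\in\Xi}F(\theta,\xi),\qquad \Gamma^\star=\min_{\theta\in\Theta}\Gamma(\theta).$$

Let $z=(\theta,\xi)$, $\mathcal Z=\Theta\times\Xi$, $d=d_\Theta+d_\Xi$, and $\mathcal F=(\nabla_\theta F,-\nabla_\xi F)$. A *query* at $z\in\mathcal Z$ returns $F(z)$ and $\mathcal F(z)$. The set $\mathcal Z$ and the constants in the assumptions below are known to the algorithm.

## 3 Globally Robust Policies

We state the problem in Section 3.1, give examples in Section 3.2, and show in Section 3.3 that stationarity does not solve it.

### 3.1 Problem Formulation

**Assumption 1.** The sets $\Theta$ and $\Xi$ are convex and compact with nonempty interior, and $\mathcal Z$ has diameter $D$. On $\mathcal Z$, the operator $\mathcal F$ is $L$-Lipschitz and $\|\mathcal F\|\le G$.

This follows from Assumptions 1–5 of Liu et al. (2026) after passing to affine hulls. We put $B=\max\{GD,LD^2\}$.

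**Assumption 2.** The set $\Lambda=\{\lambda_\theta:\theta\in\Theta\}$ is convex. There are $\kappa,\mu>0$ such that $\|\lambda_\theta-\lambda_{\theta'}\|\ge\kappa\|\theta-\theta'\|$ on $\Theta$, and every $f_\xi$ is $\mu$-strongly convex on $\Lambda$.

This is hidden strong convexity (Zhang et al. 2020; Fatkhullin, He, and Hu 2025). It strengthens the convexity assumed by Liu et al. (2026), and it does not restrict the dependence on $\xi$. We put $\nu=\mu\kappa^2$ and enlarge $L$ if needed so that $L\ge\nu$.

The *Minty defect* of an instance is

$$\tau=\min_{z^\circ\in\mathcal Z}\ \max_{z\in\mathcal Z}\ \langle\mathcal F(z),z^\circ-z\rangle\in[0,B].$$

We fix a minimizer $z^\circ=(\theta^\circ,\xi^\circ)$, so that

$$\langle\mathcal F(z),z-z^\circ\rangle\ge-\tau\qquad\text{for all }z\in\mathcal Z.\tag{1}$$

The Minty condition, Assumption 8 of Liu et al. (2026), is the case $\tau=0$. Let $\tau^+=\tau\ln(2eB/\tau)$, with $\tau^+=0$ when $\tau=0$.

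**Lemma 1.** *Under Assumptions 1 and 2, $\Gamma$ has a unique minimizer $\theta^\star$, and*

$$\tfrac\nu2\|\theta-\theta^\star\|^2\le\Gamma(\theta)-\Gamma^\star\le G\|\theta-\theta^\star\|\qquad\text{for all }\theta\in\Theta.$$

*Moreover, $\Gamma(\theta^\circ)-\Gamma^\star\le\tau^+$. In particular, $\theta^\circ=\theta^\star$ when $\tau=0$.*

Our goal is to output $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^\star\|\le\epsilon$, for a given $\epsilon\in(0,D]$. Throughout,

$$\iota=\ln\frac{2dLB}{\nu^2\epsilon^2}.$$

### 3.2 Examples

A convex utility that includes a term $\mu\sum_{s,a}\lambda(s,a)\ln\lambda(s,a)$, or a KL divergence from a reference occupancy with weight $\mu$, is $\mu$-strongly convex. The first two examples verify the remaining part of Assumption 2.

**Example 1: Model-Based Tabular RL.** With a known model, take $\Theta$ to be the occupancy polytope or a closed convex subset of it. Then $\kappa=1$. In these coordinates every convex-concave instance has $\tau=0$.

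**Example 2: Softmax Policies.** Let $\Theta$ consist of the logits with $\sum_a\theta_{s,a}=0$ and $\theta_{s,a}-\theta_{s,a'}\le R$, and suppose $\rho\ge\rho_{\min}>0$. Then $\Lambda$ is cut out of the occupancy polytope by the linear inequalities $\lambda(s,a)\le e^R\lambda(s,a')$. The vector $\theta_{s,\cdot}$ is obtained by centering $\ln\lambda(s,\cdot)$. Hence we may take $\kappa=(1-\gamma)\rho_{\min}e^{-R}/|\mathcal A|$, which is a lower bound on the entries of $\lambda$.

**Example 3: Feature Matching under Drift.** Take one state and two actions, with action probabilities affine in $x\in[-1,1]$. For a drift parameter $y\in[-3,3]$, let

$$F(x,y)=\tfrac12(xy-1)^2+\tfrac12(1+x^2)(1-y^2)_+^2.\tag{2}$$

The first term asks the drifted feature mean $xy$ to match a target. The second is active only when the feature is weak.

### 3.3 Stationary Points Need Not Be Robust

**Theorem 1.** *Instance (2) satisfies Assumptions 1 and 2 with $\tau=0$, as well as Assumptions 1–5, 7 and 8 of Liu et al. (2026). It has $\Gamma^\star=1$. Run their prox-extragradient algorithm with exact gradients, any proximal weight $\sigma>0$, any step size $0<\alpha<1/(L+\sigma)$, and any inner iteration numbers $T_k\ge1$. From a nonempty open set of initializations, the iterates converge to a stationary point whose policy has $\Gamma\ge3$.*

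**Remark:** Along these runs the objective $F$ and both gradient norms tend to zero. The usual training curves therefore give no sign of the failure.

## 4 Algorithm and Convergence under the Minty Condition

Suppose that $(\theta_1,\xi_1)$ and $(\theta_2,\xi_2)$ are two candidates, and that each policy is the best response to its own utility. If $\theta_1\ne\theta_2$, uniqueness of best responses gives

$$F(\theta_1,\xi_2)+F(\theta_2,\xi_1)>F(\theta_1,\xi_1)+F(\theta_2,\xi_2).$$

So at least one adversary gains by adopting the other's utility. We have found a profitable deviation without searching $\Xi$. At some point on the segment of this deviation the adversary's derivative is positive, and (1) turns the gradient there into a cut.

Algorithm 1 makes this quantitative. Hats denote the values and gradients supplied to it, which are exact in the query model.

---

**Algorithm 1: Swap Test**

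**Input:** $z_i=(\theta_i,\xi_i)\in\mathcal Z$ for $i=1,2$, and $0<w\le\|\theta_1-\theta_2\|$.

1. Set $t_0=\nu/(4L)$, $m=\nu^2w^2/(1000L)$ and $J=\lceil\log_2(B/m)\rceil$.
2. For $(i,j)=(1,2)$ and $(2,1)$:
   - Set $z_i'=(\theta_i',\xi_i')=z_i+t_0(z_j-z_i)$.
   - *Policy probe.* Set $p_i^{(\theta)}=\big(\operatorname{proj}_\Theta(\theta_i'-\widehat{\mathcal F}(z_i')_\theta/(2L)),\ \xi_i'\big)$.
   - *Utility probe.* Let $\phi_i(t)=\widehat F(\theta_i,\xi_i+t(\xi_j-\xi_i))$. Halve the interval $[t_0,1-t_0]$ a total of $J$ times, each time keeping a half over which $\phi_i$ has the larger increment. With $t_i$ the final left endpoint, set $p_i^{(\xi)}=(\theta_i,\xi_i+t_i(\xi_j-\xi_i))$.
3. Choose one of the four probes $p$ and an index $i\in\{1,2\}$ that maximize $\langle\widehat{\mathcal F}(p),z_i-p\rangle$.

**Output:** $i$ and the halfspace $\mathcal H=\{z:\langle\widehat{\mathcal F}(p),z-z_i\rangle\le0\}$.

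---

To cover sampling later, call a run *$\zeta$-accurate* if two conditions hold. First, every gradient it uses satisfies $\|\widehat{\mathcal F}-\mathcal F\|\le\zeta/D$. Second, each function $\widehat F(\theta_i,\cdot)$ has an $L$-Lipschitz gradient that is within $\zeta/D$ of $\nabla_\xi F(\theta_i,\cdot)$ on $\Xi$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\tau\le m/2$, and the run is $\zeta$-accurate with $\zeta\le m/8$. Then $\widehat{\mathcal F}(p)\ne0$, and $\mathcal H$ contains*

$$\mathcal C=z^\circ+\frac m{2B}(\mathcal Z-z^\circ).$$

We cannot choose which candidate is cut. Algorithm 2 therefore places both close to the center of the current search region, so that either cut removes a constant fraction of its volume.

---

**Algorithm 2: Two-Point Cutting-Plane Method**

1. Set $K=\mathcal Z$ and $w=\epsilon/(5(d+1))$.
2. Let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$. Choose $v\in\Sigma^{1/2}\mathbb B$ maximizing $\|v_\theta\|$.
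3. If $(d+1)\|v_\theta\|\le\epsilon$, **output** $\hat\theta=c_\theta$.
4. Run Algorithm 1 on $c+v/10$ and $c-v/10$. Replace $K$ by $K\cap\mathcal H$ and return to line 2.

---

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\tau=0$. Algorithm 2 stops after $O(d\iota^2)$ queries, and its output satisfies*

$$\|\hat\theta-\theta^\star\|\le\epsilon,\qquad\max_{\xi\in\Xi}f_\xi(\lambda_{\hat\theta})\le\Gamma^\star+G\epsilon.$$

*If $\mathcal Z$ contains a ball of radius $r$, an ellipsoid variant gives the same guarantee without computing centroids. It takes $O(d^2(\iota+\ln(D/r)))$ iterations, each using at most one swap test, $O(1)$ projections, and linear algebra on $d\times d$ matrices.*

**Remark:** The algorithm stops when the projection of $K$ onto the policy space is small. The region may remain wide in every $\xi$-direction, which is how the hardness of the inner problem is avoided. The constants $\mu$ and $\kappa$ enter only through a logarithm.

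**Remark:** The proof does not use the Markov structure, so the players can be exchanged. If $F$ is strongly concave in $\xi$ and $\tau=0$, the same method computes the least favorable utility $\xi^\circ$ for any policy class satisfying Assumption 1.

## 5 Algorithm and Convergence under an Approximate Minty Condition

The candidates in Algorithm 2 can be as close as $\epsilon/d$ in order, so Lemma 2 covers only defects of order $\epsilon^2/d^2$. To tolerate more, we keep the candidates farther apart. Algorithm 3 locates one linear functional of the policy at a time. It maintains a search region on each side of a slab and tests the two against each other. The first region to become too small rules out its side.

---

**Algorithm 3: Competing Cutting-Plane Method**

**Hyperparameter:** block size $k\in\{1,\dots,d_\Theta\}$.

1. Set $w=\frac\epsilon{20}\sqrt{k/d_\Theta}$, $m=\nu^2w^2/(1000L)$ and $V=(m/2B)^d\operatorname{vol}(\mathcal Z)$.
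2. Split the coordinates of $\theta$ into $\lceil d_\Theta/k\rceil$ blocks of size at most $k$. Take a $\frac12$-net of the unit sphere of each block with at most $5^k$ points, and let $\mathcal N$ be the union of the nets.
3. For each $u\in\mathcal N$, set $I_u=\{\langle u,\theta\rangle:\theta\in\Theta\}$. While $I_u$ is longer than $3w$:
   - Let $b$ be its midpoint. Set $K_1=\mathcal Z\cap\{\langle u,\theta\rangle\le b-w/2\}$ and $K_2=\mathcal Z\cap\{\langle u,\theta\rangle\ge b+w/2\}$.
   - While both sets have volume at least $V$, run Algorithm 1 on their centroids to get $(i,\mathcal H)$, and replace $K_i$ by $K_i\cap\mathcal H$.
   - If $\operatorname{vol}(K_1)<V$, intersect $I_u$ with $[b-w,\infty)$. Otherwise intersect it with $(-\infty,b+w]$.
4. **Output** any $\hat\theta\in\Theta$ with $\langle u,\hat\theta\rangle\in I_u$ for all $u\in\mathcal N$.

---

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and*

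$$\tau\le10^{-6}\,\frac k{d_\Theta}\,\frac{\nu^2\epsilon^2}L,\qquad\tau^+\le\frac{\nu\epsilon^2}8.\tag{3}$$

*Then Algorithm 3 makes $O(5^kd_\Theta d\,\iota^2)$ swap tests, hence $O(5^kd_\Theta d\,\iota^3)$ queries, and $\|\hat\theta-\theta^\star\|\le\epsilon$. The same holds if the tests are only $(m/8)$-accurate.*

**Remark:** Condition (3) does not involve the number $d_\Xi$ of uncertain parameters.

The tolerance to errors lets us replace queries by sampling. We use the constants in Assumptions 2–5 of Liu et al. (2026). Here $\ell_\pi$ bounds $\|\nabla_\theta\log\pi_\theta\|$ and $\ell_\lambda$ bounds $\|\nabla_\lambda f_\xi\|$. The gradient $\nabla_\lambda f_\xi$ is $L_\lambda$-Lipschitz in $\lambda$, and $\nabla_\xi f_\xi$ is $L_{\xi,\lambda}$-Lipschitz in $\lambda$ and $L_\xi$-Lipschitz in $\xi$. We take $L\ge L_\xi$ and put $C_1=L_{\xi,\lambda}+\ell_\pi(L_\lambda+\ell_\lambda)/(1-\gamma)$.

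**Corollary 1.** *Suppose these bounds and the hypotheses of Theorem 3 hold with $k=1$. Let the utilities be known and the transitions unknown. With probability at least $1-\delta$, Algorithm 3 returns $\hat\theta$ with $\|\hat\theta-\theta^\star\|\le\epsilon$ using*

$$\widetilde O\!\left(\frac{C_1^2D^2L^2\,d_\Theta^3\,d}{\nu^4\epsilon^4}\right)$$

*trajectories of length $\widetilde O(1/(1-\gamma))$. The notation hides logarithmic factors, including $\ln(1/\delta)$.*

## 6 Lower Bounds

Call an instance *normalized* if $\Theta$ and $\Xi$ are unit balls in $\mathbb R^n$ and Assumptions 1 and 2 hold with $\nu=1$ and $G=L=C_0$, a sufficiently large absolute constant. Randomized algorithms must succeed with probability at least $2/3$ on every instance in the stated class. All the hard instances below have a single state.

**Theorem 4.**

*(a) On normalized instances with $\tau=0$, a deterministic algorithm needs at least $n$ queries to guarantee $\|\hat\theta-\theta^\star\|\le\frac12$.*

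*(b) Let $0\le\bar\tau\le\frac14$. On normalized instances with $\tau\le\bar\tau$, a randomized algorithm needs at least $\frac23e^{n\bar\tau/2}-1$ queries to achieve $\|\hat\theta-\theta^\star\|\le\frac12$. This holds even if a global saddle point is promised.*

*(c) On normalized instances with $\tau=0$, a randomized algorithm needs at least $\frac13e^{n/8}-1$ queries to estimate $\Gamma^\star$ within $\frac1{10}$. The same holds for finding $\xi$ with $F(\theta^\star,\xi)\ge\Gamma^\star-\frac1{10}$.*

*(d) If $\tau=0$ and strong convexity is weakened to convexity, a randomized algorithm needs at least $\frac16e^{n/8}$ queries to achieve $\Gamma(\hat\theta)\le\Gamma^\star+\frac1{10}$. This holds even for utilities affine in $\lambda$.*

Part (a) shows that Theorem 2 is optimal among deterministic algorithms up to a factor $O(\log^2n)$ at constant accuracy. Parts (c) and (d) are simple adaptations of the hidden-bump argument of Anagnostides et al. (2025). Part (b) needs a different construction, and it matches Theorem 3.

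**Corollary 2.** *Let $N(n,\bar\tau)$ be the randomized query complexity of the problem in Theorem 4(b). There are absolute constants $C,\tau_0>0$ such that, for all $n$ and all $\bar\tau\in[0,\tau_0]$,*

$$\tfrac23e^{n\bar\tau/2}-1\ \le\ N(n,\bar\tau)\ \le\ Cn^2\ln^3(2n)\,e^{Cn\bar\tau}.$$

*Thus polynomially many queries suffice if and only if $\bar\tau=O(\log n/n)$.*

## 7 Conclusion

Under the Minty condition and hidden strong convexity, the globally robust policy can be computed with a nearly linear number of queries, although its worst-case utility and robust value cannot. On normalized instances, polynomial query complexity persists exactly up to a Minty defect of order $\log d/d$. We have not determined how this threshold depends on $L/\nu$, whether the trajectory bound is optimal, or whether Theorem 4(a) extends to randomized algorithms.

## A Related Work

**RL with General Utility.** For a fixed utility, hidden convexity makes stationary policies globally optimal (Zhang et al. 2020; Fatkhullin, He, and Hu 2025). Chen et al. (2024) study uncertain dynamics, and Liu et al. (2026) study uncertain utilities. We take the model from the latter, including its pairing of convexity in $\lambda$ with the Minty condition. In contrast to their guarantee, ours bounds the worst-case cost over the entire uncertainty set.

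**Minimax Optimization.** Finding a stationary point takes exponentially many queries in general (Bernasconi et al. 2026). It is tractable for convex-nonconcave objectives (Xu et al. 2023) and under the Minty condition (Liu et al. 2021). Known efficient global methods need more on the adversary's side, such as a two-sided Polyak–Łojasiewicz condition (Yang, Kiyavash, and He 2020) or an oracle for the inner maximum (Mutapcic and Boyd 2009). Theorems 1 and 4(c) show that neither is available here.

The closest work is that of Anagnostides et al. (2025). They compute stationary points under the Minty condition in time polynomial in $d$ and $\log(1/\epsilon)$, and prove that computing a Minty solution needs exponentially many queries. We show that its policy component is tractable under Assumption 2. Our policy probe is their extragradient cut. Line searches that produce separating hyperplanes appear in Solodov and Svaiter (1999), and the global optimality of Minty points is classical (Crespi, Ginchev, and Rocca 2004). The new step is to use the interchangeability of saddle points to obtain a cut when both candidates are stationary.

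**Approximately Convex Optimization.** Dimension-dependent tolerance thresholds are known for minimizing nearly convex functions (Belloni et al. 2015; Risteski and Li 2016). Corollary 2 is a counterpart for the Minty condition, and it shares with Risteski and Li the device of hiding a direction by concentration of measure. The blockwise nets in Algorithm 3 follow a standard way of approximating a ball by a polytope (Kochol 1994).

## B Proofs

### B.1 Proof of Lemma 1

If $f$ is $\mu$-strongly convex on $\Lambda$ with minimizer $\lambda_{\bar\theta}$, then Assumption 2 gives

$$f(\lambda_\theta)-f(\lambda_{\bar\theta})\ge\tfrac\mu2\|\lambda_\theta-\lambda_{\bar\theta}\|^2\ge\tfrac\nu2\|\theta-\bar\theta\|^2.\tag{4}$$

Applying this to $f=\max_\xi f_\xi$ gives uniqueness and the lower bound. The upper bound holds because $\Gamma$ is a maximum of $G$-Lipschitz functions.

For the last claim, fix $(\theta,\xi)\in\mathcal Z$ and $t\in(0,1)$. Consider the path

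$$z(s)=\Big(\theta^\circ+s(\theta-\theta^\circ),\ \xi^\circ+\tfrac ts(\xi-\xi^\circ)\Big)\in\mathcal Z,\qquad s\in[t,1].$$

By (1), $s\frac{d}{ds}F(z(s))=\langle\mathcal F(z(s)),z(s)-z^\circ\rangle\ge-\tau$. Integrating gives $F(z(t))\le F(z(1))+\tau\ln(1/t)$. The points $z(t)$ and $z(1)$ are within $tD$ of $(\theta^\circ,\xi)$ and $(\theta,\xi^\circ)$, respectively. Hence

$$F(\theta^\circ,\xi)\le F(\theta,\xi^\circ)+\tau\ln(1/t)+2tB.$$

Take $t=\tau/(2B)$, or let $t\to0$ if $\tau=0$. Setting $\theta=\theta^\star$ and maximizing over $\xi$ gives $\Gamma(\theta^\circ)\le\Gamma^\star+\tau^+$. ∎

### B.2 Proof of Theorem 1

We first record how our examples are realized as RL problems.

**Lemma 3.** *Let $F(x,y)$ have a locally Lipschitz gradient on $\mathbb R^n\times\mathbb R^{d_\Xi}$ and be $\nu$-strongly convex in $x$, where $\nu\ge0$. Let $\Theta=\mathbb B$ and let $\Xi$ be a convex body. Then $F(\theta,\xi)=f_\xi(\lambda_\theta)$ for a one-state problem with convex utilities that satisfies Assumptions 1–5 of Liu et al. (2026). If $\nu>0$, it satisfies our Assumption 2 with $\mu\kappa^2=\nu$.*

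*Proof.* Use $n+1$ actions, and let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n+1}$. Put

$$\kappa=\frac1{2(n+1)},\qquad\pi_\theta=\frac{\mathbf 1}{n+1}+\kappa U\theta,\qquad f_\xi(\lambda)=F(U^\top\lambda/\kappa,\xi).$$

Then $\lambda_\theta=\pi_\theta$, and all its entries are at least $\kappa$. The required bounds and Lipschitz constants are finite by compactness. The set $\Lambda$ is a ball in an affine subspace, on which $f_\xi$ is $(\nu/\kappa^2)$-strongly convex. ∎

Next, we prove Theorem 1. For instance (2),

$$\partial_x^2F=y^2+(1-y^2)_+^2\ge\tfrac34,$$

$$x\,\partial_xF-y\,\partial_yF=x^2(1-y^2)_+^2+2(1+x^2)y^2(1-y^2)_+\ge0.$$

So Lemma 3 applies, and (1) holds with $z^\circ=0$ and $\tau=0$. No function $F(x,\cdot)$ is concave: it is strictly convex on $[1,3]$ if $x\ne0$, and it is a constant plus a nonzero bump if $x=0$. By Lemma 1, $\Gamma^\star=\Gamma(0)=1$. On the other hand, $\Gamma(\frac12)\ge F(\frac12,-3)=\frac{25}8>3$.

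Near $\bar z=(\frac12,2)$ we have $\mathcal F(z)=(xy-1)v(z)$, where $v(z)=(y,-x)$. The Jacobian $A$ of $\mathcal F$ at $\bar z$ has eigenvalues $0$ and $a=\frac{15}4\le L$, the latter with eigenvector $v(\bar z)$. Let $|\cdot|$ be a Euclidean norm in which the two eigenvectors are orthonormal. Put

$$M=A+\sigma I,\qquad R=I-\alpha M+\alpha^2M^2.$$

The eigenvalues of $\alpha M$ lie in $(0,1)$, and so do those of $R$. Let $q$ be the eigenvalue of $R$ on $v(\bar z)$. Below, implicit constants depend only on $\alpha$ and $\sigma$.

Consider an outer iteration with anchor $z$, and write $g=\mathcal F(z)$. As long as all points stay within a small distance $\eta$ of $\bar z$, the projections are inactive. The inner iterates $z+\delta_t$ then satisfy $\delta_0=0$ and

$$\tilde\delta_t=\delta_t-\alpha\big(\mathcal F(z+\delta_t)+\sigma\delta_t\big),\qquad\delta_{t+1}=\delta_t-\alpha\big(\mathcal F(z+\tilde\delta_t)+\sigma\tilde\delta_t\big).$$

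Substituting $\mathcal F(z+\delta)=g+A\delta+O(\eta|\delta|)$ gives

$$\delta_{t+1}=R\delta_t-(I-R)M^{-1}g+O\big(\eta(|\delta_t|+|g|)\big).$$

Since $|R|<1$, for small $\eta$ induction shows that $|\delta_t|$ and $|\tilde\delta_t|$ are $O(|g|)$. Summing the recursion then gives

$$\delta_t=-(I-R^t)M^{-1}g+O(\eta|g|),$$

uniformly in $t$. The vector $g$ is within $O(\eta|g|)$ of a multiple of $v(\bar z)$. Therefore, after $T\ge1$ inner steps,

$$\mathcal F(z+\delta_T)=\Big(1-\frac{a(1-q^T)}{a+\sigma}\Big)g+O(\eta|g|).$$

For small $\eta$, each outer iteration thus contracts $|\mathcal F|$ by a factor below one that is independent of $T$.

The anchor displacements are then dominated by a geometric series. All points visited stay within $O(|\mathcal F(z_0)|)=O(|z_0-\bar z|)$ of the initialization $z_0$. If $z_0$ is close enough to $\bar z$, they never leave the $\eta$-neighborhood, and the iterates converge to a zero of $\mathcal F$. For small $\eta$, continuity gives $\Gamma\ge3$ at the limit. ∎

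### B.3 Proof of Lemma 2

For $(i,j)=(1,2)$ and $(2,1)$, define

$$\Delta_i(\theta)=F(\theta,\xi_i')-\min_{\tilde\theta\in\Theta}F(\tilde\theta,\xi_i'),\qquad h_i=\Delta_i(\theta_i'),\qquad a_i=F(\theta_i,\xi_j')-F(\theta_i,\xi_i').$$

Thus $h_i$ is a gain available to the policy, and $a_i$ is the adversary's gain from swapping.

**Step 1: one of the four gains is large.** Let $W=\|\theta_1-\theta_2\|\ge w$. By (4), $\Delta_i(\theta_1)+\Delta_i(\theta_2)\ge\nu W^2/4$. Hence

$$a_1+a_2=\big[\Delta_1(\theta_2)-\Delta_1(\theta_1)\big]+\big[\Delta_2(\theta_1)-\Delta_2(\theta_2)\big]\ge\frac{\nu W^2}2-2\Delta_1(\theta_1)-2\Delta_2(\theta_2).$$

The point $\theta_i'$ is the midpoint of $\theta_i$ and $\theta_i''=\theta_i+2t_0(\theta_j-\theta_i)\in\Theta$. Since $\Delta_i$ is nonnegative and $L$-smooth,

$$\Delta_i(\theta_i)\le\Delta_i(\theta_i)+\Delta_i(\theta_i'')\le2h_i+Lt_0^2W^2\le2h_i+\frac{\nu W^2}{16}.$$

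Combining the two displays gives $a_1+a_2+4h_1+4h_2\ge\nu W^2/4$. Therefore

$$\max\{a_1,a_2,h_1,h_2\}\ge\frac{\nu w^2}{40}.$$

In Steps 2 and 3 we deduce that some probe $p$ and some index $l\in\{1,2\}$ satisfy

$$\langle\mathcal F(p),z_l-p\rangle\ge2m-2\zeta.\tag{5}$$

**Step 2: the case $h_i\ge\nu w^2/40$.** Write $p=p_i^{(\theta)}=(\theta^+,\xi_i')$. By the definition of the projection, $\theta^+$ maximizes

$$\psi(\theta)=\langle\widehat{\mathcal F}(z_i')_\theta,\theta_i'-\theta\rangle-L\|\theta_i'-\theta\|^2$$

over $\Theta$. Smoothness and $\zeta$-accuracy give, for every $\theta\in\Theta$,

$$\langle\mathcal F(p),z_i'-p\rangle\ge\psi(\theta^+)-\zeta\ge\psi(\theta)-\zeta\ge h_i-\Delta_i(\theta)-\tfrac{3L}2\|\theta_i'-\theta\|^2-2\zeta.$$

Let $\bar\lambda$ minimize $f_{\xi_i'}$ on $\Lambda$, and put $s=\nu/(6L)$. As $\Lambda$ is convex, we can choose $\theta$ with $\lambda_\theta=(1-s)\lambda_{\theta_i'}+s\bar\lambda$. Convexity gives $\Delta_i(\theta)\le(1-s)h_i$. Assumption 2 and (4) give

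$$\|\theta_i'-\theta\|^2\le\frac{s^2}{\kappa^2}\|\lambda_{\theta_i'}-\bar\lambda\|^2\le\frac{2s^2h_i}\nu.$$

Consequently,

$$\langle\mathcal F(p),z_i'-p\rangle\ge\frac{\nu h_i}{12L}-2\zeta\ge\frac{\nu^2w^2}{480L}-2\zeta\ge2m-2\zeta.$$

Since $z_i'$ is a convex combination of $z_1$ and $z_2$, (5) holds for one of them.

**Step 3: the case $a_i\ge\nu w^2/40$.** The parameters $t_0$ and $1-t_0$ correspond to $\xi_i'$ and $\xi_j'$. So $\phi_i(1-t_0)-\phi_i(t_0)\ge a_i-\zeta>0$, and the mean slope of $\phi_i$ on the initial interval is at least $a_i-\zeta$. A halving never decreases the mean slope.

The final interval has length at most $m/B$, and $\phi_i'$ is $B$-Lipschitz. Hence $\phi_i'(t_i)\ge a_i-\zeta-m$. For $p=p_i^{(\xi)}$, we use $a_i-m\ge\nu w^2/80$ and $t_0\le t_i\le1$ to get

$$\langle\mathcal F(p),z_i-p\rangle=t_i\langle\nabla_\xi F(p),\xi_j-\xi_i\rangle\ge t_i(a_i-m-2\zeta)\ge\frac{\nu^2w^2}{320L}-2\zeta.$$

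This gives (5) with $l=i$.

**Step 4: the cut.** Now let $(p,i)$ be the pair selected by the algorithm, and let $g=\widehat{\mathcal F}(p)$. By (5) and the selection rule, $\langle g,z_i-p\rangle\ge2m-3\zeta$. By (1), $\langle g,p-z^\circ\rangle\ge-\tau-\zeta$. Adding these gives

$$\langle g,z_i-z^\circ\rangle\ge2m-4\zeta-\tau\ge m,$$

so $g\ne0$. Since $w\le D$, we have $\zeta\le m\le B$, and thus $\|g\|D\le2B$. Every $z\in\mathcal C$ therefore satisfies

$$\langle g,z-z_i\rangle\le-m+\frac m{2B}\|g\|D\le0.\qquad∎$$

### B.4 Proof of Theorem 2

We use two published facts about a convex body $K\subset\mathbb R^d$ with centroid $c$ and covariance $\Sigma$.

- **(F1)** $c+\Sigma^{1/2}\mathbb B\subseteq K\subseteq c+(d+1)\Sigma^{1/2}\mathbb B$ (Kannan, Lovász, and Simonovits 1995).
- **(F2)** A halfspace containing a point of $c+t\Sigma^{1/2}\mathbb B$ contains at least a fraction $1/e-t$ of the volume of $K$ (Bertsimas and Vempala 2004; Grünbaum 1960 for $t=0$).

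If line 4 is reached, both candidates lie in $K\subseteq\mathcal Z$ by (F1). Their policy blocks are at distance $\|v_\theta\|/5>w$. By Lemma 2 and induction, $K$ always contains $\mathcal C$, whose volume is $(m/2B)^d\operatorname{vol}(\mathcal Z)$.

The boundary of $\mathcal H$ passes through a candidate. By (F2), applied to the opposite halfspace, each cut removes at least a fraction $1/e-1/10>1/4$ of the volume. Hence there are at most $4d\ln(2B/m)=O(d\iota)$ cuts. Each costs $O(J)=O(\iota)$ queries.

At termination $z^\circ\in K$, so (F1) gives $\|\theta^\circ-c_\theta\|\le(d+1)\|v_\theta\|\le\epsilon$. Lemma 1 now gives both guarantees.

For the ellipsoid variant, put $w=\epsilon/d$ and define $m$ and $\mathcal C$ accordingly. Maintain an ellipsoid $c+M\mathbb B\supseteq\mathcal C$, starting from a ball of radius $D$ that contains $\mathcal Z$. Choose $v\in M\mathbb B$ maximizing $\|v_\theta\|$. If $\|v_\theta\|\le\epsilon$, output $\operatorname{proj}_\Theta(c_\theta)$, which is within $\epsilon$ of $\theta^\circ$.

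Otherwise use the candidates $c\pm v/(2d)$. If one lies outside $\mathcal Z$, its projection gives a halfspace that contains $\mathcal Z$ and has that candidate on its boundary. If both lie in $\mathcal Z$, run the swap test. In either case we obtain a halfspace that contains $\mathcal C$ and whose boundary meets $c+\frac1{2d}M\mathbb B$.

The shallow-cut update encloses the intersection of the ellipsoid with such a halfspace in a new ellipsoid, with volume ratio at most $e^{-1/(20d)}$ (Grötschel, Lovász, and Schrijver 1988, Section 3.3). Since $\mathcal C$ contains a ball of radius $rm/(2B)$, the iteration bound follows. ∎

### B.5 Proof of Theorem 3

Condition (3) implies $\tau\le m/2$. The centroids of $K_1$ and $K_2$ have policy blocks at distance at least $w$. By Lemma 2, every cut therefore retains $\mathcal C$. This set contains $z^\circ$, has volume $V$, and has diameter $mD/(2B)\le w/2$.

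We claim that $\langle u,\theta^\circ\rangle\in I_u$ throughout. If $\langle u,\theta^\circ\rangle<b-w$, then $\mathcal C\subseteq K_1$ initially and after every cut, so $\operatorname{vol}(K_1)$ never falls below $V$. Hence $\operatorname{vol}(K_1)<V$ implies $\langle u,\theta^\circ\rangle\ge b-w$. Symmetrically, $\operatorname{vol}(K_2)<V$ implies $\langle u,\theta^\circ\rangle\le b+w$. This proves the claim and shows that line 4 is feasible.

The output satisfies $|\langle u,\hat\theta-\theta^\circ\rangle|\le3w$ for all $u\in\mathcal N$. By the net property, each block of $\hat\theta-\theta^\circ$ has norm at most $6w$. Thus

$$\|\hat\theta-\theta^\circ\|\le6w\sqrt{2d_\Theta/k}\le\epsilon/2.$$

Lemma 1 and (3) give $\|\theta^\circ-\theta^\star\|\le\sqrt{2\tau^+/\nu}\le\epsilon/2$. So $\|\hat\theta-\theta^\star\|\le\epsilon$.

It remains to count the tests. Each one cuts $K_i$ through its centroid, so by (F2) an interval update takes $O(d\ln(2B/m))=O(d\iota)$ tests. An update at least halves $|I_u|-2w$, so each $u$ needs $O(\iota)$ updates. Finally, $|\mathcal N|\le5^kd_\Theta$. ∎

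### B.6 Proof of Corollary 1

By McDiarmid's inequality, the mean of $n$ i.i.d. vectors of norm at most $R$ is within $R\chi$ of its expectation with probability at least $1-\delta'$, where $\chi=(1+\sqrt{2\ln(1/\delta')})/\sqrt n$.

Fix $\theta$. Let $\hat\lambda$ be the average, over $n$ trajectories, of the probability vector

$$(1-\gamma)\sum_{t<H}\gamma^t\mathbf 1_{(s_t,a_t)}+\gamma^H\mathbf 1_{(s_H,a_H)}.$$

With probability at least $1-\delta'$, we have $\|\hat\lambda-\lambda_\theta\|\le\chi+2\gamma^H$. Set $\widehat F(\theta,\xi)=f_\xi(\hat\lambda)$. Its $\xi$-gradient is $L$-Lipschitz and has error at most $L_{\xi,\lambda}(\chi+2\gamma^H)$ for all $\xi$ simultaneously. One batch therefore serves a whole utility probe.

For a fixed vector $c$, the policy gradient formula gives $\nabla_\theta\langle c,\lambda_\theta\rangle=\mathbb E\,Y(c)$, where

$$Y(c)=(1-\gamma)\sum_{t\ge0}\gamma^tc(s_t,a_t)\sum_{h\le t}\nabla_\theta\log\pi_\theta(a_h\mid s_h).$$

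The norms of the terms sum to at most $\ell_\pi\|c\|/(1-\gamma)$. Those with $t\ge H$ sum to at most $(H+1)\gamma^H$ times this bound. Estimate $\nabla_\theta F$ by averaging the truncation of $Y(\nabla_\lambda f_\xi(\hat\lambda))$ over $n$ fresh trajectories. Adding the plug-in, sampling and truncation errors gives, with probability at least $1-2\delta'$,

$$\|\widehat{\mathcal F}-\mathcal F\|\le C_1\big(\chi+(H+2)\gamma^H\big).$$

Each test uses $O(1)$ fresh batches, and Theorem 3 needs $O(d_\Theta d\iota^2)$ tests. Choose $\delta'$ for a union bound over these batches. Then $n=\widetilde O((C_1D/m)^2)$ and $H=\widetilde O(1/(1-\gamma))$ make every test $(m/8)$-accurate. Since $m=\nu^2\epsilon^2/(4\cdot10^5Ld_\Theta)$, the bound follows. ∎

### B.7 Proof of Theorem 4

Write $(x,y)$ for $(\theta,\xi)\in\mathbb B\times\mathbb B$. All functions below become RL problems through Lemma 3. For a unit vector $u$ and $\beta\in[0,\frac12]$, let

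$$\omega=\|y-u\|^2,\qquad\varphi=\varphi(\omega)=1-(1-2\omega)_+^2,$$

$$r(y)=u-\varphi\cdot(y+u),\qquad Q(y)=-\varphi\|y\|^2+80(1-\beta^2-\omega)_+^2,$$

and define

$$F_u(x,y)=\tfrac12\|x-r(y)\|^2+Q(y).$$

**Lemma 4.** *The instance $F_u$ is normalized, has defect at most $\beta^2$, and has the global saddle point $(u,u)$. In particular, $\theta^\star=u$. Wherever $\langle y,u\rangle\le\beta\|y\|$, its value and gradient equal those of $F_0(x,y)=\frac12\|x+y\|^2-\|y\|^2$.*

*Proof.* The function is $1$-strongly convex in $x$. It is built from a fixed number of sums, products, squared norms and maps $t\mapsto t_+^2$. Hence its gradient is bounded and Lipschitz on $\mathbb B\times\mathbb B$, with constants independent of $n$, $u$ and $\beta$.

If $\langle y,u\rangle\le\beta\|y\|$, then

$$\|y-u\|^2\ge\|y\|^2-2\beta\|y\|+1\ge1-\beta^2\ge\tfrac34.\tag{6}$$

So $\varphi=1$ near $y$, and the last term of $Q$ vanishes at $y$ together with its gradient. This proves the agreement with $F_0$.

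*The defect.* Let a dot denote the derivative in $y$ along the direction $u-y$. Then $\dot\omega=-2\omega$, and

$$u-r+\dot r=2\varphi y+2\omega\varphi'\cdot(y+u),$$

$$\dot Q=2\omega\varphi'\|y\|^2+2\varphi\langle y,y-u\rangle+320\,\omega(1-\beta^2-\omega)_+.$$

Completing the square in $x-r$ gives

$$\langle\mathcal F(z),z-(u,u)\rangle=\|x-r\|^2-\langle x-r,u-r+\dot r\rangle+\dot Q\ \ge\ \dot Q-\|\varphi y+\omega\varphi'\cdot(y+u)\|^2.$$

If $\omega\ge\frac12$, then $\varphi=1$ and $\varphi'=0$. The right side equals

$$\omega-1+320\,\omega(1-\beta^2-\omega)_+\ \ge\ \omega-1+(1-\beta^2-\omega)_+\ \ge\ -\beta^2.$$

If $\omega<\frac12$, then $0\le\varphi\le4\omega$, $0\le\varphi'\le4$ and $1-\beta^2-\omega\ge\frac14$. The right side is at least $-8\omega+80\omega-(12\omega)^2\ge0$. Hence $\tau\le\beta^2$.

*The saddle point.* Since $r(u)=u$, the point $u$ minimizes $F_u(\cdot,u)$, with value $80(1-\beta^2)^2$. For any $y$, let $\bar\omega=\min\{\omega,\frac12\}$. Then $\frac12\varphi^2\|y+u\|^2\le2\varphi\le8\bar\omega$. Therefore

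$$F_u(u,y)-F_u(u,u)\le8\bar\omega-80\,\bar\omega\,(2-2\beta^2-\bar\omega)\le-72\bar\omega\le0.\qquad∎$$

Next, we prove Theorem 4.

**Part (a).** Take $\beta=0$. Run the algorithm on $F_0$ for at most $n-1$ queries, and choose a unit vector $u$ orthogonal to all their $y$-blocks. By Lemma 4, the runs on $F_u$ and $F_{-u}$ are identical to this run. Their robust policies are $u$ and $-u$, so the output fails on one of them.

For the other parts, draw $u$ uniformly from the unit sphere. Every fixed $y$ satisfies

$$\mathbb P\big(\langle y,u\rangle>\beta\|y\|\big)\le e^{-n\beta^2/2}\tag{7}$$

(Ball 1997, Lemma 2.2). In each part we couple an $N$-query algorithm with its run, using the same random choices, on a reference function that does not depend on $u$. The runs coincide unless a query of the reference run satisfies the event in (7).

**Part (b).** Take $\beta=\sqrt{\bar\tau}$ and the reference $F_0$. By (6), applied to $\hat\theta$, an output within $\frac12$ of $u$ must also satisfy the event in (7). The success probability on $F_u$ is therefore at most $(N+1)e^{-n\bar\tau/2}$.

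**Part (c).** Take $\beta=\frac12$ and $b_u(y)=(\langle y,u\rangle-\frac12)_+^2$. On $\mathbb B$ we have $\langle\nabla b_u(y),u-y\rangle\ge0$. Hence $\frac12\|x\|^2+b_u(y)$ has the Minty point $(0,u)$, and $\Gamma^\star=\frac14$. The reference $\frac12\|x\|^2$ also belongs to the class and has $\Gamma^\star=0$.

A correct estimator must make the coupled runs differ with probability at least $\frac13$, so $Ne^{-n/8}\ge\frac13$. A $\frac1{10}$-optimal adversary $y$ has $\langle y,u\rangle>\frac12$, so it is found with probability at most $(N+1)e^{-n/8}$.

**Part (d).** Draw an independent uniform sign $s$, and let $F(x,y)=b_u(y)(1-sx_1)$, which is affine in $x$. With $\mathbf e_1$ the first basis vector,

$$\langle\mathcal F(z),z-(s\mathbf e_1,u)\rangle=(1-sx_1)\big(b_u(y)+\langle\nabla b_u(y),u-y\rangle\big)\ge0,$$

so $\tau=0$. Here $\Gamma(x)=(1-sx_1)/4$ and $\Gamma^\star=0$, so success requires $sx_1>0$. Coupling with the zero function, again with $\beta=\frac12$, bounds the success probability by $\frac12+Ne^{-n/8}$. ∎

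### B.8 Proof of Corollary 2

The lower bound is Theorem 4(b). For the upper bound, apply Theorem 3 with $\epsilon=\frac12$ and

$$k=\max\{1,\lceil4\cdot10^6C_0\,n\bar\tau\rceil\}.$$

This choice gives the first inequality in (3). If $\tau_0$ is a sufficiently small absolute constant, then $k\le n$ and $\tau^+\le\frac1{32}$, which is the second. Finally, $\iota=O(\ln(2n))$ and $5^k\le5e^{O(n\bar\tau)}$. ∎
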